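# The Rank Needed by Fourier Tensor Trains for Gaussian Kernels With Mixed Bandwidths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Finite Fourier series approximate combinations of Gaussian kernels uniformly over a compact set of bandwidths, and a tensor train rank constraint makes them tractable. In this paper, the rank at which the approximation guarantee survives the constraint is estimated from both sides. Consider combinations in $d$ variables whose coefficients have $\ell_1$-norm at most one and whose diagonal weights lie in $[\bar\sigma/\kappa,\bar\sigma]$, where $\bar\sigma\geq1$ and $2\leq\kappa\leq d$. A rank of order $\kappa\log(ed/\kappa)/\epsilon^2$ suffices for a uniform error $\epsilon$. For small $\epsilon$ and $d\geq\kappa\epsilon^{-8}$, this is optimal up to a factor of order $\log(1/\epsilon)$, however many frequencies are used. For small $\epsilon$ and $d\geq\epsilon^{-9}$, it is optimal up to a factor $\epsilon^{-o(1)}$ for every such $\kappa$, and up to a constant for bounded $\kappa$. The main tool is a direct sum theorem for approximate rank. There are matrices of rank at most $n$ and size polynomial in $n$ for which the average of any number $K$ of independent copies needs rank $\Omega(Kn)$ at a small constant entrywise error.**

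***Index Terms*—Gaussian Kernels, Tensor Train Format, Lower Bounds, Approximate Rank, Direct Sums**

## I. Introduction

A model class for regression should approximate the functions of interest, and it should be cheap to optimize over. Let $\mathcal X:=[-0.5,0.5]^d$ and $\|\mathbf x\|_{\boldsymbol\Sigma}^2:=\mathbf x^T\boldsymbol\Sigma\mathbf x$. The functions of interest here are the finite sums

$$g(\mathbf x)=\sum_i\alpha_i\,e^{-\|\mathbf x-\mathbf a_i\|^2_{\boldsymbol\Sigma_i}},\qquad \mathbf a_i\in\mathcal X,\quad\sum_i|\alpha_i|\leq1,\tag{1}$$

where every term has its own positive-definite diagonal weight $\boldsymbol\Sigma_i$.

Wahls, Koivunen, Poor and Verhaegen [1, Corollary 2] showed that one space of finite Fourier series approximates all such sums up to $\epsilon$, provided that the weights stay in a compact set. This uniformity in the weights distinguishes their guarantee from those for random features. For computation, they restrict the Fourier coefficients to tensor trains [2] of rank $r$, which gives an iteration whose cost is linear in $d$ when $r$ is fixed. (See [3] for a related method.) Their guarantee does not cover the restricted class. We ask how large $r$ has to be for it to hold there.

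Several upper bounds are available. If all $\boldsymbol\Sigma_i$ are equal, random sampling reduces (1) to $\mathcal O(\epsilon^{-2})$ terms in every dimension; see [4]. For arbitrary weights, arguments based on the VC dimension [5] give about $d/\epsilon^2$ terms. The number of terms bounds the rank. Rank bounds for one correlated Gaussian are derived in [6], and entrywise bounds in terms of factorization norms in [7], [8]. The closest lower bounds are Alon's theorem on perturbed identity matrices [9] and the encoding arguments of Larsen and Nelson [10] and Alon and Klartag [11]. They concern single matrices, whose ranks they bound in terms of the logarithm of the matrix size.

In this paper, we show that the rank is governed by

$$\Lambda:=\kappa\log(ed/\kappa),$$

where $\kappa\in[2,d]$ is the ratio of the largest to the smallest allowed weight. For each sufficiently small fixed $\epsilon$ and large $d$, the required rank is of order $\Lambda$ if the largest weight is at least one. Thus, a ratio of two already rules out a dimension-free rank, and a ratio of $d$ forces a rank linear in $d$. The dependence on $\epsilon$ is $\epsilon^{-2}$ up to the losses listed in Theorem 1. The sharpest lower bound in $\kappa$ comes from a direct sum theorem, which shows that the approximate ranks of independent copies of a suitable matrix add up.

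Section II states the rank bounds. The direct sum theorem is proved in Section III, and the lower bounds are derived in Section IV. Section V concludes the paper. A sampling estimate is deferred to the appendix. Logarithms are natural, $[n]:=\{1,\dots,n\}$, and $c,C>0$ are absolute constants that may change between occurrences.

## II. Uniform Approximation Under a Rank Constraint

As in [1], let $m\in2\mathbb N$, $p\geq1$, and let $\mathcal T^r_{m,p}$ consist of the functions

$$f(\mathbf x)=\boldsymbol\Gamma_1(x_1)\cdots\boldsymbol\Gamma_d(x_d),\qquad \boldsymbol\Gamma_k(t)=\sum_{l=-m/2}^{m/2-1}\mathbf G_k(l)\,e^{-2\pi\mathrm ilt/p}.\tag{2}$$

The complex matrices $\mathbf G_k(l)$ have size $r\times r$, except for sizes $1\times r$ at $k=1$ and $r\times1$ at $k=d$.

Let $\mathcal G$ be the set of all functions (1) for which the diagonal entries of every $\boldsymbol\Sigma_i$ lie in $[\bar\sigma/\kappa,\bar\sigma]$. Define $r_*$ as the least $r$ for which there are $m$ and $p$ with

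$$\forall g\in\mathcal G\ \ \exists f\in\mathcal T^r_{m,p}:\quad\sup_{\mathbf x\in\mathcal X}|g(\mathbf x)-f(\mathbf x)|\leq\epsilon.$$

This is the guarantee of [1, Corollary 2] with the rank constraint added.

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $\bar\sigma\geq1$, $2\leq\kappa\leq d$ and $0<\epsilon\leq\epsilon_0$.*

1. *In all cases, $r_*\leq C\Lambda/\epsilon^2$.*
2. *If $d\geq\kappa\epsilon^{-8}$, then $r_*\geq c\Lambda/(\epsilon^2\log(1/\epsilon))$.*
3. *If $d\geq\epsilon^{-9}$, then $r_*\geq c\Lambda\epsilon^{-2}\exp\bigl(-C\sqrt{\log(1/\epsilon)}\bigr)$.*
4. *If $d\geq\epsilon^{-9}$, then $r_*\geq c\,(\log d)/\epsilon^2$.*

*The lower bounds hold even if all centers $\mathbf a_i$ are at the origin.*

The next corollary follows by comparing part 1 with parts 3 and 4.

**Corollary 2.** *Let $\bar\sigma\geq1$, $\epsilon\leq\epsilon_0$ and $d\geq\epsilon^{-9}$. For fixed $\kappa\geq2$, one has $r_*=\Theta(\epsilon^{-2}\log d)$. For fixed $\epsilon$, one has $r_*=\Theta(\kappa\log(ed/\kappa))$, uniformly in $2\leq\kappa\leq d$.*

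*Remark 3.* The cost of an iteration with $N$ observations is estimated in [1, Remark 8] as $\mathcal O(d(N+mr^2)m^2r^4)$. At rank $r_*$ and fixed $\epsilon$, this expression is linear in $d$ up to logarithms if $\kappa$ and $m$ are polylogarithmic in $d$. It is polynomially larger if $\kappa$ is a power of $d$. For $\kappa=d$, the cores in (2) alone have $\Omega(d^3)$ entries.

The upper bound rests on the following estimate.

**Proposition 4.** *Let $2\leq\kappa\leq d$ and $g_i(\mathbf x)=e^{-\|\mathbf x-\mathbf a_i\|_{\boldsymbol\Sigma_i}^2}$ for $i\in[n]$, with $\mathbf a_i\in\mathbb R^d$ and diagonal weights whose entries lie in $[\bar\sigma/\kappa,\bar\sigma]$. For independent uniform signs $s_i$,*

$$\mathbb E\sup_{\mathbf x\in\mathbb R^d}\Bigl|\sum_{i=1}^ns_ig_i(\mathbf x)\Bigr|\leq19\sqrt{n\Lambda}.$$

*Proof:* The proof is given in the appendix. ■

*Proof of Theorem 1, part 1:* By scaling, we may assume $\sum_i|\alpha_i|=1$. Draw $n$ terms of (1) independently with probabilities $|\alpha_i|$. Let $\hat g$ be the average of the drawn Gaussians, each multiplied by the sign of its coefficient. Symmetrization and Proposition 4 give $\mathbb E\sup|g-\hat g|\leq38\sqrt{\Lambda/n}$. For $n=\lceil76^2\Lambda/\epsilon^2\rceil$, some draw therefore has error at most $\epsilon/2$.

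Each Gaussian is a product of $d$ univariate factors that are bounded by one. The possible factors form a compact subset of $C[-0.5,0.5]$, and trigonometric polynomials of period $p=2$ are dense in that space. Hence one $m$ suffices to approximate all factors up to an $\eta$ with $(1+\eta)^d-1\leq\epsilon/2$. The resulting sum of $n$ products has the form (2) with $r=n$ and diagonal inner cores. ■

## III. A Direct Sum Theorem for Approximate Rank

Let $\operatorname{rank}_\delta(M)$ be the least rank of a real matrix that differs from $M$ by at most $\delta$ in each entry. Define the average of $K$ independent copies of $M$ by

$$M^{(K)}(x,y):=\frac1K\sum_{j=1}^KM(x_j,y_j),$$

where $x$ and $y$ are $K$-tuples of row and column indices.

**Theorem 5.** *There are absolute constants $\delta>0$ and $n_0$ with the following property. For every $n\geq n_0$, there are $Q=2n^4$ vectors $\mathbf b_1,\dots,\mathbf b_Q\in[-1,1]^n$ such that the matrix*

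$$M((s,i),y):=s\,\mathbf b_y(i),\qquad s\in\{\pm1\},\ i\in[n],\ y\in[Q],$$

*satisfies $\operatorname{rank}_\delta(M^{(K)})\geq\delta Kn$ for all $K\geq1$.*

The exact rank of $M^{(K)}$ is at most $Kn$, so the order is optimal. Note that each copy contributes at most $1/K$ to an entry, which for large $K$ is far below the allowed error. With exponentially many columns, a packing argument would prove the bound. The application needs polynomially many, because the number of copies that fit into $\mathcal G$ is inversely proportional to $\log Q$.

### A. Choice of the Columns

The first lemma provides one short list that correlates with bounded vectors in every sufficiently large subspace. The ambient dimension is unrestricted, which is why the same list works for all $K$. The use of cube sections to find bounded vectors goes back to Gluskin [12].

**Lemma 6.** *For all large $n$, there is a list $B$ of $2n^4$ vectors in $[-1,1]^n$, invariant under negation, with the following property. Let $W\subset\mathbb R^D$ be any subspace, let $P^\perp$ be the orthogonal projector onto $W^\perp$, and let $\pi:\mathbb R^D\to\mathbb R^n$ select $n$ distinct coordinates. If $\operatorname{tr}(\pi P^\perp\pi^T)\leq n/4$, then, for $\mathbf b$ uniform on $B$,*

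$$\mathbb E\max\bigl\{\langle\pi\boldsymbol\Delta,\mathbf b\rangle:\boldsymbol\Delta\in W,\ \|\boldsymbol\Delta\|_\infty\leq1,\ \|\boldsymbol\Delta\|_2^2\leq2n\bigr\}\geq\frac n{40}.\tag{3}$$

*Proof:* We first describe a suitable part of the feasible set by polynomially many numbers. The squared singular values of $\pi|_W$ lie in $[0,1]$ and sum to at least $3n/4$. At least $k:=\lceil n/2\rceil$ of them are therefore at least $1/2$. Thus, there is a $D\times k$ matrix $O$ with orthonormal columns in $W$ such that all singular values of $T:=\pi O$ are at least $1/\sqrt2$. Put

$$\Theta:=\{\boldsymbol\theta\in\mathbb R^k:\|O\boldsymbol\theta\|_\infty\leq1\}.$$

The condition $\|T\boldsymbol\theta\|_\infty\leq1$ implies $\|\boldsymbol\theta\|_2^2\leq2n$. In particular, $\boldsymbol\Delta=O\boldsymbol\theta$ is feasible in (3) for every $\boldsymbol\theta\in\Theta$.

The same condition implies the constraints from all rows of $O$ with squared norm at most $1/(2n)$. The squared row norms sum to $k$, so at most $2n^2$ other rows exist. Form a $3n^2\times k$ matrix $A$ from $T$, followed by these other rows and by zero rows. Then $\Theta=\{\boldsymbol\theta:\|A\boldsymbol\theta\|_\infty\leq1\}$, and the maximum in (3) is at least

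$$h_A(\mathbf b):=\max_{\|A\boldsymbol\theta\|_\infty\leq1}\langle T\boldsymbol\theta,\mathbf b\rangle.$$

Since $T\Theta\subset[-1,1]^n$, the function $h_A$ is $1$-Lipschitz in the $\ell_1$-norm and takes values in $[0,n]$ on the cube. It is also even.

Next, we bound its mean. By Vaaler's theorem [13], every $k$-dimensional central section of $[-1,1]^D$ has volume at least $2^k$. Hence $\operatorname{vol}_k(T\Theta)\geq2^{k/2}$. Urysohn's inequality [14] states that the spherical mean of the support function of a convex body is at least the radius of the ball of equal volume. The Euclidean unit ball in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, and a standard Gaussian vector in $\mathbb R^k$ has mean norm at least $\sqrt{2k/\pi}$. For a standard Gaussian $\boldsymbol\zeta\in\mathbb R^n$, this gives

$$\mathbb Eh_A(\boldsymbol\zeta)\geq\sqrt2\,\sqrt{\frac k{2\pi e}}\,\sqrt{\frac{2k}\pi}\geq\frac n8.$$

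Obtain $\tilde{\mathbf b}$ by clipping the entries of $\boldsymbol\zeta$ to $[-2,2]$ and dividing by two. As $\mathbb E(|\zeta_1|-2)_+<1/40$, we have $\mathbb Eh_A(\tilde{\mathbf b})\geq n/20$.

Finally, we discretize. All matrices $A$ that arise in this way, for any $D$, $W$ and $\pi$, have entries in $[-1,1]$. Divide them into at most $(8n^2)^{3n^3}$ cells of side $1/(4n^2)$, and select one matrix from each nonempty cell. If $A,A'$ share a cell and $\|A\boldsymbol\theta\|_\infty\leq1$, then $\|\boldsymbol\theta\|_1\leq2n$, so $\|(A-A')\boldsymbol\theta\|_\infty\leq1/(2n)$. On the cube, it follows that

$$h_A-\tfrac12\leq\bigl(1+\tfrac1{2n}\bigr)h_{A'}\leq h_{A'}+\tfrac12.$$

Draw $n^4$ independent copies of $\tilde{\mathbf b}$. By Hoeffding's inequality, the sample mean of a given $h_A$ is below $n/30$ with probability at most $e^{-n^4/1800}$. For large $n$, some sample avoids this event for all selected matrices. Every $h_A$ then has sample mean at least $n/30-1\geq n/40$. Let $B$ consist of this sample and its negatives. ■

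### B. Distance From Subspaces

We write $\operatorname{dist}_1$ for distance in the $\ell_1$-norm. Malykhin [15] proved that random vectors with independent coordinates are far from low-dimensional subspaces in this norm; products of octahedra are treated in [16]. The next lemma is a version for independent blocks that take only polynomially many values.

**Lemma 7.** *Let $\boldsymbol\xi\in\mathbb R^{Kn}$ consist of $K$ independent blocks that are uniform on $B$. With $c_1:=1/64000$, every subspace $V$ of dimension at most $Kn/16$ satisfies*

$$\mathbb E\operatorname{dist}_1(\boldsymbol\xi,V)\geq c_1Kn.$$

*Proof:* Consider the convex function

$$\Phi(\mathbf w):=\max\bigl\{\langle\mathbf z,\mathbf w\rangle-\tfrac12\|\mathbf z\|_2^2:\mathbf z\in V^\perp,\ \|\mathbf z\|_\infty\leq5\bigr\}.$$

It satisfies $\Phi(\mathbf0)=0$ and $\Phi(\mathbf w)\leq5\operatorname{dist}_1(\mathbf w,V)$. We reveal the blocks of $\boldsymbol\xi$ in an adaptive order. Let $\mathbf w$ contain the revealed blocks and zeros elsewhere, and suppose that fewer than $K/2$ blocks have been revealed.

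The maximizer $\mathbf z$ is the Euclidean projection of $\mathbf w$ onto a convex set that contains zero. Thus $\|\mathbf z\|_2^2\leq Kn$, and at most $Kn/16$ coordinates satisfy $|z_i|>4$. Let $W$ consist of the vectors in $V^\perp$ that vanish on these coordinates. Its codimension is at most $Kn/8$. The traces of the diagonal blocks of $P^\perp$ sum to this codimension. Some unrevealed block, with coordinate map $\pi$, therefore satisfies the hypothesis of Lemma 6. We reveal it next.

For $\mathbf b\in B$, let $\boldsymbol\Delta$ attain the maximum in (3). Both vectors $\mathbf z\pm\boldsymbol\Delta/80$ are feasible for $\Phi$. Inserting them gives

$$\frac{\Phi(\mathbf w+\pi^T\mathbf b)+\Phi(\mathbf w-\pi^T\mathbf b)}2\geq\Phi(\mathbf w)+\frac{\langle\pi\boldsymbol\Delta,\mathbf b\rangle}{80}-\frac n{6400}.$$

By (3) and the symmetry of $B$, the conditional mean of $\Phi$ increases by at least $n/6400$. This happens in each of the first $\lceil K/2\rceil$ steps. The remaining blocks have mean zero, so they cannot decrease the mean of the convex function $\Phi$. Hence $\mathbb E\Phi(\boldsymbol\xi)\geq Kn/12800$. ■

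### C. Construction of a Badly Approximated Row

*Proof of Theorem 5:* Take the vectors of $B$ as $\mathbf b_1,\dots,\mathbf b_Q$, let $n\geq64$, and set

$$\tau:=\frac{c_1^2}{16},\qquad\omega:=\log\Bigl(1+\frac{\tau^2c_1^2}{32}\Bigr),\qquad\delta:=\min\Bigl\{\frac1{64},\frac\omega{8\tau}\Bigr\}.$$

Suppose that a matrix $\tilde M$ of rank less than $\delta Kn$ is entrywise within $\delta$ of $M^{(K)}$.

We regard rows as functions of $y\in[Q]^K$, and $\mathbb E$ denotes the uniform average over $y$. The functions $\xi_{j,i}(y):=\mathbf b_{y_j}(i)$ have mean zero. Subtract from every row of $\tilde M$ its mean, and let $U$ be the span of the results. Define the potential

$$Z(v):=\min_{u\in U}\log\mathbb E\,e^{v-u}.$$

The minimum is attained because the elements of $U$ have mean zero, which makes the objective coercive. Also, $Z(0)=0$.

We construct a row one block at a time. At an intermediate stage, we have a set $J\subset[K]$ and a function $v=\tau\sum_{j\in J}s_j\xi_{j,i_j}$. Let $u_*$ be a minimizer for $v$, and let $\nu$ be the probability measure with density $e^{v-u_*-Z(v)}$. Optimality gives $\mathbb E_\nu u=0$ for all $u\in U$. Jensen's inequality gives $Z(v)\geq0$. The relative entropy of $\nu$ with respect to the uniform measure is therefore

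$$\operatorname{KL}(\nu)=\mathbb E_\nu v-Z(v)\leq\tau K.\tag{4}$$

*Step 1: The gain from one block.* For $j\notin J$ and $i\in[n]$, let $D_{j,i}$ be the $L_1(\nu)$-distance of $\xi_{j,i}$ from $U+\mathbb R$. Choose $s\in\{\pm1\}$ with $s\,\mathbb E_\nu\xi_{j,i}\geq0$. For any $u\in U$, the function

$$w:=s\tau(\xi_{j,i}-\mathbb E_\nu\xi_{j,i})-u$$

has $\nu$-mean zero. Hence $\mathbb E_\nu w_+=\frac12\mathbb E_\nu|w|\geq\tau D_{j,i}/2$. From $e^w\geq1+w+w_+^2/2$, we obtain

$$Z(v+s\tau\xi_{j,i})-Z(v)=\min_{u\in U}\log\mathbb E_\nu e^{s\tau\xi_{j,i}-u}\geq\log\Bigl(1+\frac{\tau^2D_{j,i}^2}8\Bigr).\tag{5}$$

*Step 2: A good block exists if $|J|<K/2$.* Put $K':=K-|J|$. For each $j\notin J$ and $i\in[n]$, choose $w_{j,i}\in U+\mathbb R$ that attains $D_{j,i}$. As $y$ varies, the vectors $(w_{j,i}(y))_{j\notin J,\,i}$ lie in a subspace $V\subset\mathbb R^{K'n}$ with

$$\dim V\leq\dim U+1\leq Kn/32\leq K'n/16.$$

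Define $F(y):=n^{-1}\operatorname{dist}_1\bigl((\xi_{j,i}(y))_{j\notin J,\,i},V\bigr)$. Lemma 7 gives $\mathbb EF\geq c_1K'$.

The function $F$ depends on $K'$ coordinates of $y$, and changing one of them changes $F$ by at most two. The bounded differences inequality [17] thus gives $\log\mathbb Ee^{\lambda(\mathbb EF-F)}\leq\lambda^2K'/2$ for all $\lambda>0$. We combine this with (4) and the entropy inequality $\mathbb E_\nu h\leq\operatorname{KL}(\nu)+\log\mathbb Ee^h$. Optimizing $\lambda$ and using $K<2K'$ yields

$$\mathbb E_\nu F\geq\mathbb EF-\sqrt{2K'\tau K}\geq(c_1-2\sqrt\tau)K'=c_1K'/2.$$

On the other hand, $n\,\mathbb E_\nu F\leq\sum_{j\notin J,\,i}D_{j,i}$. Therefore, some $D_{j,i}$ is at least $c_1/2$.

*Step 3: Conclusion.* By Steps 1 and 2, each of the first $\lceil K/2\rceil$ blocks can be chosen so that $Z$ increases by at least $\omega$. By (5), the other blocks can be added without decreasing $Z$. We arrive at a row index $x$ such that $v=\tau K\,M^{(K)}(x,\cdot)$ satisfies $Z(v)\geq\omega K/2$.

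The row $\tilde M(x,\cdot)$ has mean at most $\delta$ in modulus. Centering it and multiplying by $\tau K$ gives a function $u\in U$ with $|v-u|\leq2\tau\delta K$ everywhere. Hence $Z(v)\leq2\tau\delta K\leq\omega K/4$, which is a contradiction. ■

## IV. Lower Bounds for the Tensor Train Rank

Split an input after any coordinate as $\mathbf x=(\mathbf u,\mathbf v)$. By (2), a matrix of values $f(\mathbf u_x,\mathbf v_y)$ has complex rank at most $r$, so its real part has rank at most $2r$. Consequently,

$$2r_*\geq\operatorname{rank}_\epsilon\bigl[g(\mathbf u_x,\mathbf v_y)\bigr]_{x,y}\tag{6}$$

for every $g\in\mathcal G$ and all points $(\mathbf u_x,\mathbf v_y)\in\mathcal X$. This observation does not involve $m$ or $p$.

### A. Encoding Matrices in the Bandwidths

We call a matrix *admissible* if it is a convex combination of rank-one sign matrices. By Grothendieck's inequality (see [18]), a matrix with entries $\langle\mathbf p_x,\mathbf q_y\rangle$ is admissible whenever $\|\mathbf p_x\|_2\|\mathbf q_y\|_2\leq1/2$ for all $x,y$.

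**Lemma 8.** *Let $\bar\sigma\geq1$, $\kappa\geq2$ and $\gamma:=1/2000$. Let $G,\ell,Q$ be positive integers with $G\leq\kappa$ and $Q^\ell\leq\lfloor d/(2G)\rfloor$, and put $K:=G\ell$. For every admissible matrix $M$ with at most $Q$ rows and at most $Q$ columns, there are points $(\mathbf u_x,\mathbf v_y)\in\mathcal X$ and a function $g\in\mathcal G$, with all centers at the origin, such that*

$$g(\mathbf u_x,\mathbf v_y)=\gamma M^{(K)}(x,y).$$

*Proof:* Form $G$ groups of $Q^\ell$ coordinates in each half of the input. The position of one coordinate in a group encodes $\ell$ symbols from $[Q]$. Let $\mathbf u_x$ have one active coordinate per group, chosen to encode the $K$ symbols of $x$. Active coordinates equal $1/(2\sqrt{\bar\sigma})$, and all others are zero. Define $\mathbf v_y$ in the same way.

The centered Gaussian with all weights $\bar\sigma/\kappa$ takes the value $e^{-G/(2\kappa)}\geq e^{-1/2}$ at each of these points. Raise the weights to $\bar\sigma$ on a subset $S$ of one group. This multiplies the value by $\theta^{\mathbb I_S}$, where $\mathbb I_S$ indicates that the active coordinate of that group is in $S$, and

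$$\theta:=e^{-(1-1/\kappa)/4}\leq e^{-1/8}.$$

Any sign function of one symbol $x_j$ can be written, for a suitable $S$, as

$$1-2\,\mathbb I_S=\frac{2\theta^{\mathbb I_S}-(1+\theta)}{1-\theta}.$$

The two coefficients have total modulus $(3+\theta)/(1-\theta)\leq34$.

A sign function of $x_j$ times a sign function of $y_j$ therefore agrees on our points with a combination of four allowed Gaussians. Its coefficients have total modulus at most $34^2e^{1/2}<1/\gamma$. The set $\mathcal G$ is convex, so we can average over the decomposition of $M$ and over $j$. ■

Suppose that $d\geq8$, $2\leq\kappa\leq d$ and $2\leq Q\leq\max\{2,d/\kappa\}$. Choose $G=\lceil\kappa/8\rceil$, so that $G\leq\min\{\kappa/2,d/4\}$. Then $H:=\lfloor d/(2G)\rfloor$ satisfies $H\geq\max\{2,\lfloor d/\kappa\rfloor\}\geq Q$ and $ed/\kappa\leq e(H+1)\leq H^4$. With $\ell=\lfloor\log H/\log Q\rfloor$, Lemma 8 therefore applies with

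$$K\geq\frac{\Lambda}{64\log Q}.\tag{7}$$

### B. Proofs of the Lower Bounds

Throughout, $\epsilon_0$ is taken sufficiently small, and $L:=\log(1/\epsilon)$.

*Proof of Theorem 1, part 2:* Let $M$ be the matrix of Theorem 5 for $n=\lfloor(\gamma\delta/(2\epsilon))^2\rfloor$. Then $Q=2n^4\leq\epsilon^{-8}\leq d/\kappa$. The entries of $M$ are inner products of signed coordinate vectors with vectors of norm at most $\sqrt n$. Thus $M/(2\sqrt n)$ is admissible. Since $\epsilon\leq\gamma\delta/(2\sqrt n)$, Lemma 8, (6) and (7) give

$$2r_*\geq\operatorname{rank}_\delta(M^{(K)})\geq\delta Kn\geq\frac{c\Lambda}{\epsilon^2L}.\qquad\blacksquare$$

If $d/\kappa$ is small, the groups are too short for this construction. We then use products of Gaussians and the following theorem of Alon [9]. A real $R\times R$ matrix whose diagonal entries have modulus at least $1/2$ and whose other entries have modulus at most $\eta$, where $1/(2\sqrt R)\leq\eta<1/4$, has rank at least $c\log R/(\eta^2\log(1/\eta))$.

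*Proof of Theorem 1, part 3:* If $d\geq\kappa\epsilon^{-8}$, part 2 implies the claim. Otherwise, $\Lambda\geq\kappa>1/\epsilon$. Put $t:=\lceil\sqrt L\rceil$, $d':=\lfloor d/t\rfloor$ and $\kappa':=\min\{\kappa,d'\}$. The expression $\kappa\log(ed/\kappa)$ is homogeneous of degree one and increasing in both variables for $\kappa\leq d$. Its value at $(d',\kappa')$ is thus at least $\Lambda/(2t)$.

Apply Lemma 8 and (7) with parameters $(d',\kappa')$ to the matrix $M(x,y)=xy$ on $\{\pm1\}^2$. This realizes $\gamma\langle x,y\rangle/K$ for $x,y\in\{\pm1\}^K$, with $K\geq\Lambda/(128t)$.

Multiply $t$ copies of the resulting function on disjoint sets of coordinates, placing all left halves before all right halves. Unused coordinates receive the weight $\bar\sigma$ and are evaluated at zero. The product belongs to $\mathcal G$. Giving each copy the same $x$ and $y$ realizes the matrix $\gamma^t(\langle x,y\rangle/K)^t$.

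Set $\beta:=\epsilon^{1/t}/\gamma$, so that $e^{-\sqrt L}\leq\beta<1/8$. By Hoeffding's inequality and greedy selection, there are $R\geq\frac12e^{\beta^2K/2}$ sign vectors with pairwise $|\langle x,y\rangle|\leq\beta K$. Since $\Lambda>e^L$, we have $\log R\geq\beta^2K/4\geq2L$.

Restrict an $\epsilon$-approximation of the realized matrix to these vectors, and divide it by $\gamma^t$. As $\epsilon/\gamma^t=\beta^t$, its diagonal entries are at least $1/2$, and its other entries have modulus at most $2\beta^t$. Moreover, $\epsilon\leq2\beta^t<1/4$. Alon's theorem and (6) give

$$2r_*\geq\frac{c\,\beta^2K}{\beta^{2t}L}\geq\frac{c\,\gamma^{2t}e^{-2\sqrt L}}{tL}\cdot\frac\Lambda{\epsilon^2}\geq\frac{c\Lambda}{\epsilon^2}e^{-C\sqrt L}.\qquad\blacksquare$$

The last part needs only one copy of a matrix. It uses an encoding argument of the kind introduced in [10].

*Proof of Theorem 1, part 4:* Put $n:=\lfloor\sqrt{d/2}\rfloor$ and $s:=\lfloor(\gamma/(16\epsilon))^2\rfloor$, so that $n\geq s^2$. Let $M$ be any $n^2\times n$ zero-one matrix with $s$ ones in each row. Then $M/(2\sqrt s)$ is admissible. Lemma 8 with $G=\ell=1$ and (6) show that

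$$\operatorname{rank}_{1/8}(M)\leq\rho:=\min\{2r_*,n\}.$$

Choose a basis of maximal volume among the rows of an approximating matrix. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Round the basis rows to multiples of $1/(4\rho)$. Each row of $M$ is then within $\ell_\infty$-distance $1/4$ of the span of the rounded rows. At most $(17n)^{\rho n}$ such spans are possible.

A subspace of dimension at most $\rho$ is within distance $1/4$ of at most $6^\rho$ zero-one vectors. Indeed, their approximants have norm at most $5/4$ and mutual distances at least $1/2$, so a volume comparison applies. Counting all matrices $M$ gives

$$\binom ns^{n^2}\leq(17n)^{\rho n}\,6^{\rho n^2}.$$

Hence $3\rho\geq s\log(n/s)\geq\frac s2\log n$, which proves the claim. ■

## V. Conclusion

For weights with ratio $\kappa\in[2,d]$ and largest value at least one, the approximation guarantee of [1] requires a tensor train rank of order $\kappa\log(ed/\kappa)$ at small fixed accuracy and in high dimension. Sampling the Gaussians already attains this order with diagonal cores. In the ranges of Theorem 1, general cores can improve the dependence on the accuracy by at most a subpolynomial factor.

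The remaining factors in parts 2 and 3 of Theorem 1 have not been removed. We do not know whether $r_*=\Theta(\Lambda/\epsilon^2)$ holds for unbounded $\kappa$. The lower bounds are worst-case statements with unoptimized constants, and they assume, as does [1], that the order of the variables is fixed in advance.

## Appendix: Proof of Proposition 4

After rescaling the inputs, we may assume $\bar\sigma=1$. We represent the Gaussians as quadratic forms of positive contractions, evaluated at a vector that does not depend on the bandwidth. The vector is a finite-dimensional version of a coherent state, whose connection with the Gaussian kernel is known [19]. We also use a consequence of Lieb's concavity theorem [20, Corollary 3.3]. For a fixed symmetric matrix $H$ and a random symmetric matrix $X$,

$$\mathbb E\operatorname{tr}e^{H+X}\leq\operatorname{tr}e^{H+\log\mathbb Ee^X}.\tag{8}$$

**Lemma 9.** *For every Euclidean ball $\mathcal B\subset\mathbb R^d$ of radius $R$ and every real $\lambda$,*

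$$\mathbb E\exp\Bigl(\sup_{\mathbf x\in\mathcal B}\sum_{i=1}^n(\lambda s_i-\lambda^2/2)\,g_i(\mathbf x)\Bigr)\leq e^\kappa(1+d/\kappa)^{R^2}.$$

*Proof:* Translate the ball to the origin. For $q\in\mathbb N$, define

$$\mathbf v(t):=\begin{bmatrix}\cos(t/\sqrt q)\\ \sin(t/\sqrt q)\end{bmatrix},\qquad A_{\sigma,a}:=(1-\sigma)I+\sigma\,\mathbf v(a)\mathbf v(a)^T.$$

We work in the tensor product of $d$ copies of the symmetric subspace of $(\mathbb R^2)^{\otimes q}$. It contains the unit vector $\psi(\mathbf x):=\bigotimes_k\mathbf v(x_k)^{\otimes q}$. It is also invariant under the operators $A_i:=\bigotimes_kA_{\sigma_{ik},a_{ik}}^{\otimes q}$, where $\sigma_{ik}$ and $a_{ik}$ are the weights and center coordinates of $g_i$. We have $0\preceq A_i\preceq I$ and

$$\langle\psi(\mathbf x),A_i\psi(\mathbf x)\rangle=\prod_{k=1}^d\Bigl(1-\sigma_{ik}\sin^2\frac{x_k-a_{ik}}{\sqrt q}\Bigr)^q\longrightarrow g_i(\mathbf x)$$

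uniformly on $\mathcal B$ as $q\to\infty$.

Let $\mathcal N$ be the operator that counts the tensor factors equal to the second basis vector of $\mathbb R^2$. On our space, its eigenvalues are $l_1+\dots+l_d$, one for each $\mathbf l\in\{0,\dots,q\}^d$. With $\beta:=\log(1+d/\kappa)$, it follows that

$$\operatorname{tr}e^{-\beta\mathcal N}\leq(1-e^{-\beta})^{-d}=(1+\kappa/d)^d\leq e^\kappa.$$

Furthermore, $\langle\psi(\mathbf x),\mathcal N\psi(\mathbf x)\rangle=\sum_kq\sin^2(x_k/\sqrt q)\leq R^2$ on $\mathcal B$.

Put $X_i:=(\lambda s_i-\lambda^2/2)A_i$. Then

$$\sup_{\mathbf x\in\mathcal B}\Bigl\langle\psi(\mathbf x),\sum_iX_i\,\psi(\mathbf x)\Bigr\rangle\leq\beta R^2+\log\operatorname{tr}e^{\sum_iX_i-\beta\mathcal N}.$$

Since $\cosh(\lambda a)\leq e^{\lambda^2a/2}$ for $a\in[0,1]$, we have $\mathbb Ee^{X_i}\preceq I$. Applying (8) once for each $i$, together with the monotonicity of the trace exponential, bounds the expected trace by $e^\kappa$. Now let $q\to\infty$. ■

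*Proof of Proposition 4:* Let $\mu(\mathbf x):=n^{-1}\sum_ig_i(\mathbf x)$, and partition $\mathbb R^d$ into the sets

$$\mathcal X_t:=\{\mathbf x:e^{-t}<\mu(\mathbf x)\leq e^{1-t}\},\qquad t=1,2,\dots$$

If $\mathbf x\in\mathcal X_t$, more than $ne^{-t}/2$ indices satisfy $g_i(\mathbf x)\geq e^{-t}/2$. Each of them satisfies $\|\mathbf x-\mathbf a_i\|_2^2\leq2\kappa t$. Two points of $\mathcal X_t$ at distance greater than $\sqrt{8\kappa t}$ therefore have disjoint sets of such indices. A maximal separated subset shows that at most $2e^t$ balls of radius $\sqrt{8\kappa t}$ cover $\mathcal X_t$.

Apply Lemma 9 to these balls with both signs of $\lambda$, and use Jensen's inequality. For $\lambda>0$ and nonempty $\mathcal X_t$, this gives

$$\mathbb E\sup_{\mathcal X_t}\Bigl|\sum_is_ig_i\Bigr|\leq\frac{\log4+t+\kappa+8\kappa t\log(1+d/\kappa)}\lambda+\frac{\lambda ne^{1-t}}2.$$

The numerator of the first term is at most $11t\Lambda$, because $\Lambda\geq\kappa\geq2$. Optimizing $\lambda$ bounds the right-hand side by $\sqrt{22\,n\Lambda\,te^{1-t}}$. Summing over $t$ and using $\sum_{t\geq1}\sqrt{te^{1-t}}<4$ completes the proof. ■

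## References

[1] S. Wahls, V. Koivunen, H. V. Poor, and M. Verhaegen, "Learning multidimensional Fourier series with tensor trains," in *Proc. IEEE GlobalSIP*, 2014.

[2] I. V. Oseledets, "Tensor-train decomposition," *SIAM J. Sci. Comput.*, vol. 33, no. 5, pp. 2295–2317, 2011.

[3] F. Wesel and K. Batselier, "Large-scale learning with Fourier features and tensor decompositions," in *Proc. NeurIPS*, 2021.

[4] J. M. Phillips and W. M. Tai, "Near-optimal coresets of kernel density estimates," arXiv:1802.01751.

[5] F. Girosi, "Approximation error bounds that use VC-bounds," in *Proc. ICANN*, 1995.

[6] P. B. Rohrbach, S. Dolgov, L. Grasedyck, and R. Scheichl, "Rank bounds for approximating Gaussian densities in the tensor-train format," arXiv:2001.08187.

[7] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," in *Proc. COLT*, 2005.

[8] S. Budzinskiy, "Entrywise tensor-train approximation of large tensors via random embeddings," arXiv:2403.11768.

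[9] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, pp. 3–15, 2009.

[10] K. G. Larsen and J. Nelson, "Optimality of the Johnson–Lindenstrauss lemma," in *Proc. IEEE FOCS*, 2017.

[11] N. Alon and B. Klartag, "Optimal compression of approximate inner products and dimension reduction," in *Proc. IEEE FOCS*, 2017.

[12] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, pp. 85–96, 1989.

[13] J. D. Vaaler, "A geometric inequality with applications to linear forms," *Pacific J. Math.*, vol. 83, pp. 543–553, 1979.

[14] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[15] Yu. Malykhin, "Widths and rigidity," arXiv:2205.03453.

[16] Yu. V. Malykhin and K. S. Ryutin, "Product of octahedra is badly approximated in the $\ell_{2,1}$-metric," arXiv:1606.00738.

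[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] N. Linial and A. Shraibman, "Lower bounds in communication complexity based on factorization norms," *Random Structures Algorithms*, vol. 34, pp. 368–394, 2009.

[19] R. Chatterjee and T. Yu, "Generalized coherent states, reproducing kernels, and quantum support vector machines," *Quantum Inf. Comput.*, vol. 17, 2017.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.
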